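\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\Lin}{\mathsf L}

\title{Adaptive Minimax Rates for Self-Consistent Equation-guided Neural Networks under Right, Double and Partly Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional survival function is a central target in the analysis of censored event times. Kim, Wang and Lu (2025) estimate it from right-censored data by training a generative network to solve self-consistent equations. For $N$ subjects, $p$ covariates and smoothness $\beta$, their bound on the squared error is no better than $N^{-\beta/(2\beta+p)}$, and it rests on an assumed curvature of the loss. We modify their loss, prove the curvature, and obtain the minimax rate $N^{-2\beta/(2\beta+p)}$. The rate holds uniformly in time, has no logarithmic factor, and is attained without knowledge of $\beta$. The result covers every mechanism that coarsens the event time at random to an interval and records it exactly with probability bounded below. This includes right, left, double and partly interval censoring. The mechanism is unknown and may depend on the covariates in an arbitrarily rough way. No regularity in time is needed, and the generator may be arbitrarily large.
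\end{abstract}

\section{Introduction}

In many studies the time of an event is known only in part. A subject may leave before the event, enter after it, or experience it between two visits. Predicting individual risk from such data means estimating the survival function given the covariates.

The classical estimators localize the Kaplan--Meier or Nelson--Aalen estimator in the covariates \citep{Dab89,LD95,Chen19}. Their analyses assume that the censoring distribution, as well as the survival distribution, is smooth in the covariates. For interval-censored data, \citet{DD11} localize the estimator of \citet{Turn76} in the same way.

Theory for neural estimators falls into three groups: (1) likelihood methods, (2) inverse-weighting methods, and (3) generative methods. First, \citet{ZMW22} and \citet{BG25} obtain rates for hazard models built from compositions of smooth functions. For current-status data, \citet{WZ26} obtain the squared error $N^{-2\beta/(2\beta+p+1)}$ up to logarithms. Second, \citet{Huang26} bound the excess risk of weighted quantile regression by $(N/\log N)^{-\beta/(2\beta+p)}$ when right censoring is independent of the covariates. Third, generators have been trained on censored data by adversarial losses \citep{Zhou22} and by scoring rules \citep{Jonk26,Path26}. Without censoring, \citet{CFG26} obtain $N^{-2\beta/(2\beta+p+1)}$ up to logarithms for a $\beta$-smooth generator, and faster rates under compositional structure.

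The closest work is the generative method SCENE of \citet{KWL25}, which solves conditional self-consistent equations by a min-max game. Their Theorem 2 states that, under right censoring,
\begin{equation}\label{eq:old}
\|\hat S^{\rm SCENE}-S^*\|_{L_2}^2\le C\big(K^{-1}N^{-\rho_1}+N^{-\rho_2}+M^{-1/2}+K^{-2}\big),\qquad \rho_1\le\frac14,\quad \rho_2\le\frac{\beta}{2\beta+p},
\end{equation}
where $K$ counts generated samples and $M$ counts time points. The theorem assumes that the loss is comparable to the squared error, and that the maximizing weight function is smooth. Interval censoring is left there as a problem for future work.

We keep the generator and the self-consistent equations, and change how the equations are tested. This paper makes four contributions.
\begin{itemize}
\item We reach the minimax rate $N^{-2\beta/(2\beta+p)}$, whose exponent is at least twice that in \eqref{eq:old}, in a stronger norm and adaptively in $\beta$. A variant is minimax in the supremum norm over both time and covariates.
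\item We treat general interval coarsening at random, given a positive chance of an exact or nearly exact observation. The censoring mechanism is never estimated and need not be smooth.
\item We prove the curvature. The main new step is that any error in a survival curve can be certified by a bounded number of time points, whatever the censoring mechanism.
\item We bound the error by the training loss for all conditional survival functions at once. The guarantee therefore places no upper limit on the size of the network.
\end{itemize}

Section 2 states the model and the equations. Section 3 localizes them and defines the loss. Section 4 gives the estimator, its rate and a matching lower bound. Section 5 discusses limitations. Proofs and supporting lemmas are in the appendices.

\section{Self-Consistent Equations for Interval-Valued Observations}

\subsection{Notation and formulation}

Let $(T_i,A_i,X_i)$, $i=1,\dots,N$, $N\ge3$, be independent copies of $(T,A,X)$. The covariate $X$ lies in $\mathcal X=[0,1)^p$ and the survival time $T$ lies in $[0,\tau]$. A longer survival time is replaced by $\min(T,\tau)$, which leaves survival probabilities before $\tau$ unchanged. The set $A\subset[0,\tau]$ is an interval containing $T$. It may be open, closed, half-open or a single point. We observe $Z_i=(A_i,X_i)$ and estimate $S^*(t|x)=P(T>t\mid X=x)$.

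A \emph{candidate} $S$ is any conditional survival function on $[0,\tau]$. We write $F=1-S$ and $F^*=1-S^*$, and use the same letters for the corresponding measures. For $E\subset\mathcal X$, put
\[
\|S-S'\|_x=\sup_t|S(t|x)-S'(t|x)|,\qquad \|\cdot\|_E=\sup_{x\in E}\|\cdot\|_x,\qquad \|\cdot\|_{2,\infty}^2=\int_{\mathcal X}\|\cdot\|_x^2\,dx,
\]
and $\|\cdot\|_\infty=\|\cdot\|_{\mathcal X}$. For real $s$, let $[s]=\min\{1,\max(0,s)\}$.

\begin{assumption}[Coarsening at random]\label{as:car}
For each $x$ there is a measure $g_x$ on the nondegenerate subintervals of $[0,\tau]$ such that, for every $t$ and every measurable set $\mathcal E$ of such intervals,
\[
P(A\in\mathcal E\mid T=t,X=x)=g_x\{J\in\mathcal E:t\in J\}.
\]
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
There are $\kappa\in(0,1]$ and $\eta\ge0$ such that
\[
g_x\{J:t\in J,\ F^*(J|x)>\eta\}\le1-\kappa\qquad\text{for all }t,x.
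\]
There is $f_0>0$ such that $P(X\in E)\ge f_0|E|$ for all Borel sets $E\subset\mathcal X$.
\end{assumption}

Assumption \ref{as:car} is the usual noninformative censoring condition \citep{HR91,GLR97}. It holds whenever $A$ is the cell containing $T$ in a random partition of $[0,\tau]$ into intervals and points, drawn independently of $T$ given $X$. The first part of Assumption \ref{as:pos} holds with $\eta=0$ if every event time is recorded exactly with probability at least $\kappa$. For right censoring at time $T^c$, take $\kappa=\inf_xP(T^c\ge\tau\mid X=x)$. For double censoring outside a window $[T^l,T^r]$, take $\kappa=\inf_{t,x}P(T^l\le t\le T^r\mid X=x)$. For partly interval-censored data, $\kappa$ bounds the chance of exact follow-up from below, and the other subjects may have any visit schedule. A positive $\eta$ allows designs with no exact observations, in which some subjects are seen frequently.

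\subsection{The equation of Efron and Turnbull}

The conditional form of the equation of \citet{Efr67} and \citet{Turn76} is
\begin{equation}\label{eq:turnbull}
E\left[\frac{F(A\cap[0,t]\mid x)}{F(A\mid x)}-F(t|x)\ \Big|\ X=x\right]=0\qquad\text{for all }t.
\end{equation}
Under right censoring, with observed time $\tilde T$ and event indicator $\Delta$, the integrand is
\[
S(t|x)-I(\tilde T>t)-(1-\Delta)I(\tilde T\le t)S(t|x)/S(\tilde T|x).
\]
This is the residual used by SCENE.

\subsection{Self-consistent equations on the probability scale}

We index \eqref{eq:turnbull} by the level $s=F(t|x)$. To accommodate atoms, order $\Theta=[0,\tau]\times[0,1]$ lexicographically and put
\[
F_x(\theta)=(1-\lambda)F(t-|x)+\lambda F(t|x),\qquad\theta=(t,\lambda).
\]
Then $F_x$ is nondecreasing and maps $\Theta$ onto $[0,1]$. For an interval $A$, let $A^-=(\inf A,\,I(\inf A\notin A))$ and $A^+=(\sup A,\,I(\sup A\in A))$. Thus $F_x(A^-)$ is the mass to the left of $A$, and $F_x(A^+)-F_x(A^-)=F(A|x)$. With $\xi$ an independent uniform variable on $[0,1]$, define
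\[
U^S=(1-\xi)F_X(A^-)+\xi F_X(A^+),
\]
\[
\ell(s,Z,S)=P(U^S\le s\mid Z)-[s],\qquad R_S(s,x)=E\{\ell(s,Z,S)\mid X=x\}.
\]
If $F$ is continuous and strictly increasing, $\ell(F(t|X),Z,S)$ is the integrand of \eqref{eq:turnbull}. The variable $U^S$ is the censored probability integral transform that underlies D-calibration \citep{Haid20} and the training penalty of \citet{Gold20}. If $\|S-S'\|_X\le\epsilon$, then $|U^S-U^{S'}|\le\epsilon$, and hence
\begin{equation}\label{eq:sandwich}
\ell(s-\epsilon,Z,S')-\epsilon\le\ell(s,Z,S)\le\ell(s+\epsilon,Z,S')+\epsilon .
\end{equation}

\begin{proposition}[Stability of the solution]\label{prop:stab}
Under Assumptions \ref{as:car} and \ref{as:pos}, every candidate $S$ satisfies, at every $x$,
\[
\kappa^2\|S-S^*\|_x-\eta\le\sup_s|R_S(s,x)|\le\|S-S^*\|_x .
\]
\end{proposition}

Invertibility of the self-consistency operator is classical in fixed censoring models \citep{GZ93,Huang99}. We need a constant that is uniform over mechanisms, and give a full proof. It adapts the interaction functional of \citet{Bony87} from kinetic theory, and was suggested by the compensated integrability of \citet{Serre18}.

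\section{Reformulation as a Multiscale Min-Max Problem}

\subsection{Locally weighted self-consistent equations}

The residual $R_S(s,x)$ can be estimated only after averaging over $x$. Let $\cB_j$ be the partition of $\mathcal X$ into $2^{jp}$ dyadic cubes of side $2^{-j}$. Fix an integer $r\ge0$, and let $\cP$ be the space of polynomials in $x$ of degree at most $r$. We average over a cube, and let the level $s=q(x)$ vary with $x$ through some $q\in\cP$. The roughness of a candidate on a cube $Q$ is
\[
\Omega_Q(S)=\sup_t\,\inf_{q\in\cP}\,\sup_{x\in Q}|S(t|x)-q(x)| .
\]

\begin{proposition}[Curvature]\label{prop:curv}
Under Assumptions \ref{as:car} and \ref{as:pos}, there are an integer $l_*$ and a constant $C_*\ge1$, depending only on $(\kappa,p,r)$, with the following property. Let $Q\in\cB_j$. For each $B\in\cB_{j+l_*}$ inside $Q$, let $\nu_B$ be any finitely supported probability measure on $B$, and put
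\[
D_B(S)=\sup_{q\in\cP,\ \|q\|_Q\le2}\Big|\int R_S(q(x),x)\,\nu_B(dx)\Big| .
\]
Then every candidate satisfies
\[
\|S-S^*\|_Q\le C_*\Big\{\max_BD_B(S)+\Omega_Q(S)+\Omega_Q(S^*)+\eta\Big\}.
\]
\end{proposition}

Proposition \ref{prop:stab} does not give this directly. Each $x$ has its own time scale $F_x$ and its own mechanism $g_x$, so the residuals of neighboring subjects might cancel. Freezing $F_x$ across the cube costs an error of the order of its side, which is too much when $\beta>1$. We show instead that a bounded number of time points suffices to detect the error (Lemma \ref{lem:cert}). On a suitable subcube, polynomial levels align these points for all subjects, and this prevents cancellation.

\subsection{Min-max optimization}

Let $N_B$ be the number of $X_i$ in $B\in\cB_j$, and let $\pi_B=\min(1,2^{jp}N_B/N)$. Define
\[
\hat D_B(S)=\sup_{q\in\cP}\Big|\frac1{N_B}\sum_{i:X_i\in B}\ell(q(X_i),Z_i,S)\Big|,
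\]
with $\hat D_B=0$ if $N_B=0$. For a constant $\Lambda$, the penalty and the loss are
\begin{align}
\Phi(S)&=\min_{j\ge0}\Big\{2^{-jp}\sum_{Q\in\cB_j}\Omega_Q(S)^2+\frac{2^{jp}}N\Big\},\label{eq:pen}\\
\cL(S)&=\Phi(S)+\max_{j\ge0}\Big\{2^{-jp}\sum_{B\in\cB_j}\pi_B\hat D_B(S)^2-\Lambda\frac{2^{jp}}N\Big\}_+ .\label{eq:loss}
\end{align}
The discriminator thus picks a resolution and one polynomial for each cube. Define $\Phi_\infty$ and $\cL_\infty$ by the same formulas, with the averages over cubes replaced by maxima and $2^{jp}/N$ replaced by $z_j=2^{jp}(j+\log N)/N$.

\begin{theorem}\label{thm:loss}
Suppose Assumptions \ref{as:car} and \ref{as:pos} hold. There is $\Lambda_0$, depending only on $(p,r)$, such that the following holds for $\Lambda\ge\Lambda_0$ and $y>0$. With probability at least $1-e^{-y}$, simultaneously for all candidates $S$,
\begin{align}
\|S-S^*\|_{2,\infty}^2&\le C\{\cL(S)+\Phi(S^*)+\eta^2+y/N\},\label{eq:lower}\\
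\cL(S)&\le C\{\|S-S^*\|_\infty^2+\Phi(S^*)+y/N\}.\label{eq:upper}
\end{align}
With probability at least $1-1/N$, both inequalities hold for $\cL_\infty$ and $\Phi_\infty$, with $\|\cdot\|_\infty$ on the left of \eqref{eq:lower} and without the terms $y/N$. The constant $C$ depends only on $(\kappa,f_0,p,r,\Lambda)$.
\end{theorem}

\begin{remark}
Seeking the smoothest function that passes tests at all scales is an idea from multiresolution regression \citep{Nem00,DK01}. Requiring calibration on many subgroups is the idea of multicalibration \citep{HKRR18}. Here $U^{S^*}$ is uniform given $X$ under every mechanism. This is why $\Lambda_0$, and hence the loss, does not depend on $\kappa$, $\eta$ or $f_0$.
\end{remark}

\section{Multiscale Self-Consistent Equation-Guided Neural Net}

\subsection{Proposed estimation and its rate}

Let $\mathcal G$ be a class of generators $G:[0,1]\times\mathcal X\to[0,\tau]$. As in SCENE, a generator defines a candidate through $K$ generated times. We use equally spaced auxiliary inputs:
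\[
S_G(t|x)=\frac1K\sum_{k=1}^KI\Big\{G\Big(\frac{k-1/2}{K},x\Big)>t\Big\}.
\]
The estimator $\hat S=S_{\hat G}$, $\hat G\in\mathcal G$, is any solution of
\[
\cL(\hat S)\le\inf_{G\in\mathcal G}\cL(S_G)+\varepsilon,
\]
where $\varepsilon$ is the optimization error. Define $\hat S_\infty$ in the same way from $\cL_\infty$.

\begin{assumption}[Smoothness in the covariates]\label{as:smooth}
For some $\beta\in(0,r+1]$ and $L_0\ge1$, and every $t$, the function $S^*(t|\cdot)$ has derivatives up to order $b=\lceil\beta\rceil-1$ bounded by $L_0$. Those of order $b$ are $(\beta-b)$-H\"older with constant $L_0$.
\end{assumption}

For integer $\beta$, this is the $\mathcal W^{\beta,\infty}$ condition in $x$ used by \citet{KWL25}. It allows atoms and vanishing densities. The degree $r$ may be any fixed integer.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:car} and \ref{as:pos} hold, $\Lambda\ge\Lambda_0$ and $y>0$.
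\begin{enumerate}
\item[(a)] For any class $\mathcal G$, with probability at least $1-e^{-y}$,
\[
\|\hat S-S^*\|_{2,\infty}^2\le C\Big\{\inf_{G\in\mathcal G}\|S_G-S^*\|_\infty^2+\Phi(S^*)+\eta^2+\varepsilon+\frac yN\Big\}.
\]
\item[(b)] Suppose also that Assumption \ref{as:smooth} holds, and that $\mathcal G$ contains the ReLU networks of depth $\lceil\log^2N\rceil$ and width $N^2$ with output clipped to $[0,\tau]$. Then, with probability at least $1-e^{-y}$,
\[
\int_{\mathcal X}\sup_t|\hat S(t|x)-S^*(t|x)|^2\,dx\le C\Big\{N^{-\frac{2\beta}{2\beta+p}}+K^{-2}+\eta^2+\varepsilon+\frac yN\Big\}.
\]
With probability at least $1-1/N$,
\[
\|\hat S_\infty-S^*\|_\infty^2\le C\Big\{\Big(\frac{\log N}N\Big)^{\frac{2\beta}{2\beta+p}}+K^{-2}+\eta^2+\varepsilon\Big\}.
\]
\end{enumerate}
The constant depends only on $(\kappa,f_0,p,r,\Lambda)$, and in (b) also on $(\beta,L_0)$.
\end{theorem}

Under right censoring $\eta=0$, and $K^{-2}$ is negligible once $K\ge\sqrt N$. The bound \eqref{eq:old} is stated at the confidence level $y=(NM)^{1/4}=O(\sqrt N)$. At that level $y/N=o(N^{-\rho_2})$, so (b) remains strictly faster. The auxiliary dimension and the number $M$ of time points no longer enter.

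Assumption \ref{as:pos} replaces the curvature conditions in Assumption 1 of \citet{KWL25}. Read literally, the last of those conditions cannot hold with a positive lower constant, as the weight $\phi=0$ shows. Our network in (b) is larger than theirs, and no smoothness of the true generator is assumed. Part (a) applies to networks of any size.

\subsection{Optimality}

\begin{proposition}\label{prop:minimax}
Let $X$ be uniform, and fix any conditional law of $A$ given $(T,X)$. There is $c>0$, depending only on $(\beta,p)$, such that for large $N$ every estimator $\tilde S$ satisfies
\[
\sup_{S^*}E\|\tilde S-S^*\|_{2,\infty}^2\ge cN^{-\frac{2\beta}{2\beta+p}},\qquad
\sup_{S^*}E\|\tilde S-S^*\|_\infty^2\ge c\Big(\frac{\log N}N\Big)^{\frac{2\beta}{2\beta+p}},
\]
where the suprema are over Assumption \ref{as:smooth}.
\end{proposition}

These are the regression rates of \citet{Stone82}, so when $\eta=0$ censoring affects only the constant. The term $\eta^2$ is also needed. Suppose one fixed interval of mass $\eta$ is always reported whole, and all other times are exact. Moving that mass within the interval then changes $S^*$ by $\eta$ and leaves the law of the data unchanged.

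\section{Discussion}

Self-consistent equations suffice to train a conditional generator at the minimax rate, with one loss for right, double and partly interval censoring. The method needs neither a censoring model nor the value of $\beta$.

The result has several limits. It concerns the loss \eqref{eq:loss}, and we make no claim about the minimizer of the original SCENE loss. We do not analyze the cost of optimization or report numerical experiments. The constant $C_*$ comes from a recursion and grows very fast as $\kappa\to0$. The dimension $p$ is fixed, and we do not prove the faster compositional rates known for smooth hazard models. Finally, designs with only coarse observations, such as current-status data, have large $\eta$, and the bound is then uninformative.

\appendix

\section{Proofs}

We first define the objects used below. The lemmas are stated and proved in Appendix \ref{app:lemmas}. For a function of one real variable, $\|\cdot\|$ is the supremum norm, $\osc$ is the supremum minus the infimum, and $\TV$ is the total variation.

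\paragraph{Interpolation operators.}
Let $W$ be a compact interval and $h\in C(W)$. For $I=[u,v]\subset W$ with $u<v$, let $\Lin_Ih$ be the affine function that agrees with $h$ at $u$ and $v$. We say that $I$ \emph{straddles} $s$ if $u<s<v$. A number $w\in[\kappa,1]$ and a measure $\gamma$ on such intervals form an \emph{admissible pair} if $\gamma\{u<s<v\}\le w-\kappa$ for every $s$. Put
\[
\cK_{w,\gamma}h(s)=wh(s)+\int_{u<s<v}\{\Lin_Ih(s)-h(s)\}\,\gamma(dI).
\]
This is the integral of $h$ against a positive measure of mass $w$. That measure is carried by $s$ and by the endpoints of the intervals that straddle $s$. Averages of admissible pairs are admissible.

\paragraph{Copies.}
Let $\cT=\{s_0<\dots<s_k\}$ be a partition of $W=[s_0,s_k]$. A \emph{$c$-copy} of $(h,\cT)$ consists of nonrandom knots $\tilde s_0<\dots<\tilde s_k$ and a random triple $(\tilde h,w,\gamma)$ with finitely many values, such that:
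\begin{itemize}
\item $\tilde h$ is continuous and $(w,\gamma)$ is admissible on $[\tilde s_0,\tilde s_k]$;
\item every value of $\tilde h$ on $[\tilde s_{i-1},\tilde s_i]$ is within $c$ of some value of $h$ on $[s_{i-1},s_i]$.
\end{itemize}
Its \emph{mass} is $Ew$ and its \emph{output} is the function $E\,\cK_{w,\gamma}\tilde h$. A copy for a partition is also a copy for any coarser partition.

\paragraph{Polynomials.}
Let $Q\in\cB_j$ and $q\in\cP$. The following hold with $C$ depending only on $(p,r)$.
\begin{enumerate}
\item[(P1)] $\|q\|_Q\le C|Q|^{-1}\int_Q|q|$.
\item[(P2)] On any $B\in\cB_{j+l}$ inside $Q$, the oscillation of $q$ is at most $C2^{-l}\|q\|_Q$.
\item[(P3)] For each $k$ there is $c_1=c_1(k,p,r)>0$ such that any $q_1,\dots,q_k\in\cP$ admit a point $x\in Q$ with $|q_i(x)|\ge c_1\|q_i\|_Q$ for all $i$.
\end{enumerate}
The first two follow from scaling and the equivalence of norms on $\cP$. For (P3), normalize the nonzero $q_i$ to have norm one. Their product is nonzero, so by compactness its norm is bounded below. Where the product is large, each factor is at least as large.

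The functions within uniform distance $\epsilon$ of $\cP$ on $Q$ form a convex set that is closed under bounded pointwise limits. Hence $x\mapsto F_x(\theta)$ is within $\Omega_Q(S)$ of $\cP$ for every $\theta\in\Theta$, and so is any convex combination of these functions.

\subsection{Proof of Proposition \ref{prop:stab}}

By Lemma \ref{lem:rep}, $R_{S^*}=0$, so the upper bound follows from \eqref{eq:sandwich}. For the lower bound, let $S'=(1-a)S+aS^*$ with $a\in(0,1)$. Lemmas \ref{lem:stab} and \ref{lem:rep}, followed by \eqref{eq:sandwich}, give
\[
\kappa^2(1-a)\|S-S^*\|_x\le\sup_s|R_{S'}(s,x)|+\eta\le\sup_s|R_S(s,x)|+a+\eta .
\]
Let $a\to0$. \qed

\subsection{Proof of Proposition \ref{prop:curv}}

Let $k_*$ and $c_*\le1$ be the constants of Lemma \ref{lem:cert}. We choose integers $l_0<l_*$ and then a small $a\in(0,1/3)$, all depending only on $(\kappa,p,r)$. Suppose that $\delta=\|S-S^*\|_Q>0$ and
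\[
\max_BD_B(S)+\Omega_Q(S)+\Omega_Q(S^*)+\eta\le a\delta .
\]
We derive a contradiction, which proves the proposition with $C_*=1/a$.

\paragraph{Step 1: operator form.}
Let $F'=(1-a)F+aF^*$ and $S'=1-F'$. Then $\|S'-S\|_Q\le a\delta$ and $\Omega_Q(S')\le a\delta$. Let $h_x$, $\gamma_x$ and $f_x=\cK_{1,\gamma_x}h_x$ be given by Lemma \ref{lem:rep} for $S'$.

Suppose $\sigma:Q\to[0,1]$ is within $a\delta$ of $q\in\cP$. By \eqref{eq:sandwich} and the monotonicity of $P(U^S\le s\mid Z)$ in $s$,
\[
R_S(q(x)-2a\delta,x)-3a\delta\le R_{S'}(\sigma(x),x)\le R_S(q(x)+2a\delta,x)+3a\delta .
\]
Also $\|q\pm2a\delta\|_Q\le2$. Hence, for every $B$ and every such $\sigma$,
\begin{equation}\label{eq:small}
\Big|\int f_x(\sigma(x))\,\nu_B(dx)\Big|\le5a\delta .
\end{equation}

\paragraph{Step 2: a cube on which the error is nearly constant.}
Put $H_x(\theta)=F_x^*(\theta)-F_x'(\theta)=h_x(F'_x(\theta))$. Choose $x_0\in Q$ with $\omega:=\osc h_{x_0}\ge\delta/2$. Let $B_0\in\cB_{j+l_0}$ contain $x_0$. Each function $x\mapsto H_x(\theta)$ is within $2a\delta$ of a polynomial of norm at most $2\delta$. By (P2), for $l_0$ large and $a$ small,
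\begin{equation}\label{eq:const}
|H_x(\theta)-H_{x_0}(\theta)|\le c_*\omega/4\qquad(x\in B_0,\ \theta\in\Theta).
\end{equation}
Let $0=s_0<\dots<s_k=1$ be the partition that Lemma \ref{lem:cert} assigns to $h_{x_0}/\omega$. Choose $\theta_i$ with $F'_{x_0}(\theta_i)=s_i$, taking $\theta_0=(0,0)$ and $\theta_k=(\tau,1)$. Put
\[
\mu_i(x)=F'_x(\theta_i)-F'_x(\theta_{i-1}),\qquad\mu_i^*(x)=F^*_x(\theta_i)-F^*_x(\theta_{i-1}).
\]

\paragraph{Step 3: a cube on which the masses $\mu_i$ are nearly constant.}
For $x\in B_0$, \eqref{eq:const} shows that $H_x$ oscillates by at least $c_*\omega/2$ on $[\theta_{i-1},\theta_i]$. Thus $\mu_i+\mu_i^*\ge c_*\delta/4$ on $B_0$. The monotonicity statement in Lemma \ref{lem:rep} gives
\[
\mu_i(x)+f_x(F'_x(\theta_i))-f_x(F'_x(\theta_{i-1}))\ge\kappa\mu_i^*(x).
\]
Integrate against $\nu_B$ for any $B\subset B_0$ and use \eqref{eq:small}. This yields $2\int\mu_i\,d\nu_B\ge\kappa c_*\delta/4-10a\delta$. Let $q_i\in\cP$ be within $2a\delta$ of $\mu_i$. For small $a$, it follows that $\|q_i\|_{B_0}\ge\kappa c_*\delta/16$.

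By (P3), with $c_1=c_1(k_*,p,r)$, there is $x_1\in B_0$ such that $\mu_i(x_1)\ge c_1\|q_i\|_{B_0}-2a\delta$ for all $i$. From now on, let $B\in\cB_{j+l_*}$ be the cube containing $x_1$. By (P2),
\[
|\mu_i(x)-\mu_i(x_1)|\le C2^{l_0-l_*}\|q_i\|_{B_0}+4a\delta\qquad(x\in B).
\]
For $l_*$ large and $a$ small, we therefore have $\mu_i(x_1)>0$ and
\begin{equation}\label{eq:ratio}
|\mu_i(x)/\mu_i(x_1)-1|\le\varrho:=c_*/8\qquad(x\in B,\ 1\le i\le k).
\end{equation}

\paragraph{Step 4: alignment.}
Put $\tilde s_i=F'_{x_1}(\theta_i)$. Let $\sigma_x:[0,1]\to[0,1]$ be piecewise linear with $\sigma_x(\tilde s_i)=F'_x(\theta_i)$. For fixed $s$, the function $x\mapsto\sigma_x(s)$ is a fixed convex combination of two functions $F'_x(\theta_i)$, so \eqref{eq:small} applies to it. For $x\in B$, the slopes of $\sigma_x$ lie in $[1-\varrho,1+\varrho]$ by \eqref{eq:ratio}.

Draw $x$ from $\nu_B$. Let $\tilde h=h_x\circ\sigma_x/\omega$, let $w=1$, and let $\gamma$ be the image of $\gamma_x$ under $\sigma_x^{-1}$. The values of $\tilde h$ on $[\tilde s_{i-1},\tilde s_i]$ are those of $H_x/\omega$ on $[\theta_{i-1},\theta_i]$. By \eqref{eq:const}, this defines a $c_*$-copy, and $\tilde h(0)=\tilde h(1)=0$. Its output has norm at least $c_*$ by Lemma \ref{lem:cert}.

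On the other hand, for $u<s<v$,
\[
\Big|\frac{\sigma_x(s)-\sigma_x(u)}{\sigma_x(v)-\sigma_x(u)}-\frac{s-u}{v-u}\Big|\le\frac{2\varrho}{4(1-\varrho)}\le\varrho .
\]
Since $\osc h_x\le2\delta$, we get $|\omega\,\cK_{1,\gamma}\tilde h(s)-f_x(\sigma_x(s))|\le2\varrho\delta$. Together with \eqref{eq:small}, this gives
\[
c_*\delta/2\le c_*\omega\le5a\delta+c_*\delta/4,
\]
which is false for $a<c_*/20$. \qed

\subsection{Proof of Theorem \ref{thm:loss}}

Write $m_j=2^{jp}$. Let $\zeta_B$ and $\zeta_B'$ be as in Lemma \ref{lem:noise}, with $\lambda=1/(2C_*)$ and with $Q$ the ancestor of $B$ that lies $l_*$ levels above it. Set them to zero when they are undefined. Call $B\in\cB_j$ \emph{sparse} if $N_B<f_0N/(2m_j)$.

\paragraph{A good event.}
Given the covariates, the variables $\zeta_B$, $B\in\cB_j$, are independent, and so are the $\zeta_B'$. By the binomial Chernoff bound, any given $b$ cubes of $\cB_j$ are all sparse with probability at most $\exp\{-bf_0N/(8m_j)\}$. There are at most $2^{m_j}$ sets of cubes. Since $m_j\log2+j+2\le3m_j$, each of the bounds
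\begin{equation}\label{eq:good}
\begin{gathered}
\sum_{B\in\cB_j}N_B\zeta_B^2\le C_0(3m_j+y),\qquad\sum_{B\in\cB_j}N_B\zeta_B'^2\le C(3m_j+y),\\
\frac{\#\{B\in\cB_j:B\text{ is sparse}\}}{m_j}\le\frac{8(3m_j+y)}{f_0N}
\end{gathered}
\end{equation}
fails with probability at most $e^{-y-j-2}$. All of them therefore hold, for all $j$, with probability at least $1-e^{-y}$.

\paragraph{Bound \eqref{eq:upper}.}
By \eqref{eq:sandwich}, $\hat D_B(S)\le\zeta_B+\|S-S^*\|_\infty$. Hence
\[
\frac1{m_j}\sum_{B\in\cB_j}\pi_B\hat D_B(S)^2\le2\|S-S^*\|_\infty^2+\frac{2C_0(3m_j+y)}N .
\]
Also $\Phi(S)\le2\Phi(S^*)+2\|S-S^*\|_\infty^2$. This proves \eqref{eq:upper} when $\Lambda\ge6C_0$.

\paragraph{Bound \eqref{eq:lower}.}
Take minimizing levels in \eqref{eq:pen} for $S$ and for $S^*$, and let $j$ be the larger. Roughness does not increase on passing to a subcube, so
\begin{equation}\label{eq:level}
\frac1{m_j}\sum_{Q\in\cB_j}\{\Omega_Q(S)^2+\Omega_Q(S^*)^2\}+\frac{m_j}N\le\Phi(S)+\Phi(S^*).
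\end{equation}
Let $Q\in\cB_j$ contain no sparse cube of $\cB_{j+l_*}$. Apply Proposition \ref{prop:curv} with $\nu_B$ the empirical law of the covariates in $B$. Then apply Lemma \ref{lem:noise}(b), and absorb the resulting term $\frac12\|S-S^*\|_Q$ into the left side. Since $\pi_B\ge f_0/2$ for these cubes,
\begin{equation}\label{eq:cell}
\|S-S^*\|_Q^2\le C\Big[\max_{B\subset Q}\Big\{\pi_B\hat D_B(S)^2+\frac{m_j}NN_B\zeta_B'^2\Big\}+\Omega_Q(S)^2+\Omega_Q(S^*)^2+\eta^2\Big].
\end{equation}
On the other cubes $Q$, use $\|S-S^*\|_Q\le1$. By \eqref{eq:good}, they make up a fraction at most $C(m_j+y)/N$ of $\cB_j$. Now average over $Q$ and bound each maximum by a sum. The terms $\pi_B\hat D_B(S)^2$ contribute at most $C\{\cL(S)+m_j/N\}$, by \eqref{eq:loss} at level $j+l_*$. The remaining terms are controlled by \eqref{eq:good} and \eqref{eq:level}. As $\Phi(S)\le\cL(S)$, this proves \eqref{eq:lower}.

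\paragraph{The supremum norm.}
Use a union bound that allots probability $e^{-j-2}/(Nm_j)$ to each of three events for each $B\in\cB_j$. With probability at least $1-1/N$, for all $j$ and $B\in\cB_j$,
\[
N_B\zeta_B^2\le(p+4)C_0(j+\log N),\qquad N_B\zeta_B'^2\le C(j+\log N),
\]
and no cube is sparse at any level with $z_j\le c$, for some $c=c(f_0,p)>0$. The upper bound follows as before if $\Lambda\ge\Lambda_0:=2(p+4)C_0$. For the lower bound, choose $j$ as before, now from $\Phi_\infty$. If $z_{j+l_*}>c$, then $\Phi_\infty(S)+\Phi_\infty(S^*)\ge z_j$ is bounded below by a constant and the claim is trivial. Otherwise \eqref{eq:cell} holds for every $Q$, and we take the maximum over $Q$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Apply \eqref{eq:lower} to $\hat S$, use $\cL(\hat S)\le\cL(S_G)+\varepsilon$, and apply \eqref{eq:upper} to $S_G$. This proves (a). The same argument applies to $\hat S_\infty$.

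Under Assumption \ref{as:smooth}, Taylor's theorem gives $\Omega_Q(S^*)\le C2^{-j\beta}$ for $Q\in\cB_j$. Optimizing over $j$,
\[
\Phi(S^*)\le CN^{-2\beta/(2\beta+p)},\qquad\Phi_\infty(S^*)\le C(\log N/N)^{2\beta/(2\beta+p)}.
\]
Take $\epsilon=N^{-\beta/(2\beta+p)}/2$ in Lemma \ref{lem:approx}. The resulting network has depth $O(\log N)$ and $O(N^{(\beta+2p)/(2\beta+p)}\log N)=o(N^2)$ nonzero weights. After padding with identity layers, it lies in $\mathcal G$ once $N$ exceeds a constant. For smaller $N$, the claim holds because the error is at most one. \qed

\subsection{Proof of Proposition \ref{prop:minimax}}

Let $T\in\{0,\tau\}$, with
\[
P(T=\tau\mid X=x)=\frac12+a2^{-j\beta}\sum_{B\in\cB_j}e_B\psi_B(x),\qquad e\in\{0,1\}^{\cB_j}.
\]
Here $\psi_B$ is a fixed smooth bump rescaled to $B$. For small $a$, Assumption \ref{as:smooth} holds. For the complete data, the Kullback--Leibler divergence to the model $e=0$ is at most $CNa^22^{-j(2\beta+p)}\sum_Be_B$. Censoring cannot increase it.

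We use Theorem 2.5 of \citet{Tsy09}. It states that if $M+1\ge3$ hypotheses are $2s$-separated, and their mean divergence to one of them is at most $(\log M)/9$, then every estimator errs by at least $s$ under some hypothesis, with probability bounded below.

For the first bound, take $2^j\asymp N^{1/(2\beta+p)}$. The Varshamov--Gilbert bound gives $\exp(c2^{jp})$ vectors $e$, including $0$, that differ pairwise in at least $2^{jp}/8$ places. For the second bound, take $2^j\asymp(N/\log N)^{1/(2\beta+p)}$ and use $0$ and the unit vectors. In both cases the separation is of order $a2^{-j\beta}$, and the divergence condition holds for small $a$. \qed

\section{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}[Uniform inverse bound]\label{lem:stab}
For every admissible pair and every $h\in C(W)$, $\|h\|\le3\kappa^{-2}\|\cK_{w,\gamma}h\|$. If $w=1$ and $h$ vanishes at both ends of $W$, the factor $3$ can be dropped.
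\end{lemma}

\begin{proof}
\emph{Step 1: a grid.} Let $w=1$ and $W=[0,n]$, and let $\gamma$ charge only intervals with integer endpoints and length at least two. Put $g_I=\gamma\{I\}$. Give each unit interval $e_j=[j-1,j]$ the weight $g_{e_j}\ge\kappa$ for which $\sum_{I\supset e_j}g_I=1$. For $b\in\mathbb R^n$, let $b_I$ be the mean of the $b_j$ with $e_j\subset I$, and put
\[
(\mathsf Mb)_j=\sum_{I\supset e_j}g_Ib_I .
\]
The matrix $\mathsf M$ is symmetric and positive definite. At both ends of $e_j$ we have $\cK_{1,\gamma}h=\sum_{I\supset e_j}g_I\Lin_Ih$. Hence $\nabla\cK_{1,\gamma}h=\mathsf M\nabla h$, where $(\nabla h)_j=h(j)-h(j-1)$. We claim that
\begin{equation}\label{eq:tv}
\TV(b)\le\kappa^{-2}\TV(\mathsf Mb),\qquad\text{where }\TV(b)=\sum_{j=1}^{n-1}|b_{j+1}-b_j| .
\end{equation}

Let $a=\mathsf Mb$ and choose $\Gamma$ with $\nabla\Gamma=b$. The chord $\Lin_I\Gamma$ has slope $b_I$. At an interior integer $j$, the intervals that start at $j$ and those that end at $j$ have the same total weight $p_j\ge\kappa$, and
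\begin{equation}\label{eq:momentum}
\sum_{I\text{ starts at }j}g_Ib_I-\sum_{I\text{ ends at }j}g_Ib_I=a_{j+1}-a_j .
\end{equation}
Define
\[
V(s)=\frac12\sum_{I,J\supset e_j}g_Ig_J\,|\Lin_I\Gamma(s)-\Lin_J\Gamma(s)|\qquad(s\in e_j).
\]
All chords that start or end at $j$ pass through $(j,\Gamma(j))$, so $V$ is continuous. It is nonnegative, vanishes at $0$ and $n$, and is convex on each $e_j$. Therefore the jumps of $V'$ at the interior integers have sum at most zero.

We bound the jump at $j$ from below. Let $E_j^+$ be the sum $\frac12\sum g_Ig_J|b_I-b_J|$ over pairs that both start at $j$, and $E_j^-$ the same sum over pairs that both end at $j$. These pairs contribute $E_j^++E_j^-$. Pairs that both straddle $j$ contribute a nonnegative amount, by convexity. It remains to pair one straddling interval $J$ with all the intervals that start or end at $j$. If $\Lin_J\Gamma(j)=\Gamma(j)$, the contribution is nonnegative. Otherwise it equals $\pm g_J(a_{j+1}-a_j)$, by \eqref{eq:momentum}. The straddling intervals have total weight at most $1-\kappa$, so
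\[
\sum_j(E_j^++E_j^-)\le(1-\kappa)\TV(a).
\]
Keeping only the pairs that involve $e_{j+1}$ gives $E_j^+\ge\kappa\,|p_jb_{j+1}-\sum_{I\text{ starts at }j}g_Ib_I|$. The same bound holds for $E_j^-$ with $b_j$ and the intervals that end at $j$. By \eqref{eq:momentum},
\[
\kappa|b_{j+1}-b_j|\le|a_{j+1}-a_j|+\kappa^{-1}(E_j^++E_j^-).
\]
Summing over $j$ proves \eqref{eq:tv}.

Now let $h(0)=h(n)=0$ and $f=\cK_{1,\gamma}h$, which also vanishes at both ends. For an integer $i$, take $a_j=I(j\le i)$ and $b=\mathsf M^{-1}a$. Summation by parts gives
\[
|h(i)|=|\langle a,\nabla h\rangle|=|\langle b,\nabla f\rangle|\le\TV(b)\max_j|f(j)|\le\kappa^{-2}\max_j|f(j)| .
\]

\emph{Step 2: general $\gamma$.} Rescale to $W=[0,1]$. Shrink each interval to its largest subinterval with endpoints in $n^{-1}\mathbb Z$, and discard it if the result is shorter than $2/n$. The pair remains admissible. At grid points, $\cK_{1,\gamma}h$ changes by at most the supremum of $|\Lin_Ih(z)-h(z)|$ over intervals $I$ and points $z\in I$ within $1/n$ of an end of $I$. Treating $|I|\le n^{-1/2}$ and $|I|>n^{-1/2}$ separately, we see that this is at most $\omega_h(n^{-1/2})+2\|h\|n^{-1/2}$, where $\omega_h$ is the modulus of continuity of $h$. Apply Step 1 and let $n\to\infty$. This proves the second claim.

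\emph{Step 3: general $h$ and $w$.} The operator $\cK_{1,\gamma}$ preserves affine functions and the values at the ends of $W$. Subtracting $\Lin_Wh$ gives $\|h\|\le(1+2\kappa^{-2})\|\cK_{1,\gamma}h\|$. Finally $\cK_{w,\gamma}=w\cK_{1,\gamma/w}$, and $(1,\gamma/w)$ is admissible with $\kappa/w$ in place of $\kappa$. The resulting constant is at most $3w\kappa^{-2}\le3\kappa^{-2}$.
\end{proof}

\begin{lemma}[Form of the residual]\label{lem:rep}
Suppose Assumptions \ref{as:car} and \ref{as:pos} hold. Fix $x$, and suppose $F(\cdot|x)\ge aF^*(\cdot|x)$ as measures, for some $a>0$. There is $h_x\in C[0,1]$, vanishing at $0$ and $1$, with $h_x(F_x(\theta))=F_x^*(\theta)-F_x(\theta)$ for all $\theta$. There is an admissible pair $(1,\gamma_x)$ such that $f_x=\cK_{1,\gamma_x}h_x$ satisfies
\[
|R_S(s,x)-f_x(s)|\le\eta\qquad(0\le s\le1),
\]
and $s+f_x(s)-\kappa\{s+h_x(s)\}$ is nondecreasing. Moreover, $U^{S^*}$ is uniform given $X=x$.
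\end{lemma}

\begin{proof}
The relation $\Psi(F_x(\theta))=F^*_x(\theta)$ defines a nondecreasing Lipschitz function $\Psi$ on $[0,1]$. Put $h_x(s)=\Psi(s)-s$. Given $X=x$, the point $(T,\xi)\in\Theta$ has distribution function $F_x^*$. Hence $U^0=F_x(T,\xi)$ has distribution function $\Psi$.

If $A$ is a single point, then $U^S=U^0$. For a nondegenerate interval $J$, write $u=F_x(J^-)$ and $v=F_x(J^+)$. The event $\{T\in J\}$ is contained in $\{u\le U^0\le v\}$ and has the same probability, $\Psi(v)-\Psi(u)$. By Assumption \ref{as:car} and Fubini's theorem,
\[
R_S(s,x)-h_x(s)=\int\Big[F^*(J|x)\,P\{u+\xi(v-u)\le s\}-P(T\in J,\,U^0\le s\mid X=x)\Big]g_x(dJ).
\]
The integrand vanishes unless $u<s<v$. In that case it equals
\[
\Lin_{[u,v]}\Psi(s)-\Psi(s)=\Lin_{[u,v]}h_x(s)-h_x(s),
\]
and its absolute value is at most $F^*(J|x)$. Taking $S=S^*$ gives $R_{S^*}=0$, which is the last claim.

If $u<s<v$, then $J$ contains the point $\inf\{t:F(t|x)\ge s\}$. Such intervals therefore have $g_x$-measure at most one. Those with $F^*(J|x)>\eta$ have measure at most $1-\kappa$. Let $\gamma_x$ be the image under $J\mapsto[u,v]$ of $g_x$ restricted to $\{F^*(J|x)>\eta\}$. The omitted intervals contribute at most $\eta$.

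Finally, $s+f_x(s)=\cK_{1,\gamma_x}\Psi(s)$. By Fubini's theorem, this function is a primitive of
\[
(1-\gamma_x\{u<s<v\})\Psi'(s)+\int_{u<s<v}\frac{\Psi(v)-\Psi(u)}{v-u}\,d\gamma_x\ \ge\ \kappa\Psi'(s).\qedhere
\]
\end{proof}

\begin{lemma}[Restriction]\label{lem:restrict}
Let $(w,\gamma)$ be admissible on $W$. Let $W'\subset W$ be a nondegenerate compact interval, and put $w'=w-\gamma\{I:I\supset W'\}$. There is $\gamma'$ such that $(w',\gamma')$ is admissible on $W'$ and, for all $h\in C(W)$,
\[
\TV_{W'}(\cK_{w,\gamma}h-\cK_{w',\gamma'}h)\le3\osc_Wh .
\]
\end{lemma}

\begin{proof}
Discard the intervals that contain $W'$ or miss its interior, and replace every other $I$ by $I\cap W'$. This gives an admissible pair. In the difference of the two operators, an interval containing $W'$ contributes $\Lin_Ih$. An interval that has been cut contributes $\Lin_Ih-\Lin_{I\cap W'}h$ on $I\cap W'$, and zero elsewhere. This affine piece vanishes at the end of $I$ inside $W'$, and has size at most $\osc_Wh$ at the other end of $I\cap W'$. Each contribution thus has variation at most $\osc_Wh$. The containing intervals have weight at most one, and so do the intervals cut at each end of $W'$.
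\end{proof}

\begin{lemma}[Finite certificate]\label{lem:cert}
There are $k_*\in\mathbb N$ and $c_*\in(0,1]$, depending only on $\kappa$, with the following property. Let $h\in C[0,1]$ satisfy $h(0)=h(1)=0$ and $\osc h=1$. Then there is a partition $\cT$ with at most $k_*$ intervals such that:
\begin{enumerate}
\item[(i)] $h$ oscillates by at least $c_*$ on each interval;
\item[(ii)] every $c_*$-copy of $(h,\cT)$ in which $\tilde h$ vanishes at both ends has output of norm at least $c_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
If few intervals are long, Lemma \ref{lem:stab} can be localized. If many are long, we pass to a window that they cover and remove them. This lowers the mass, so it can happen only a bounded number of times. To make this precise, put $\rho=\kappa^2/200$ and consider the following statement.

\begin{quote}
$\mathrm H_j$: For every $\alpha\in(0,1]$ and $V\ge0$, there are $n,k\in\mathbb N$ and $c\in(0,1]$ with the following property. Suppose $h\in C(W)$, $\osc_Wh\le1$, and $W$ can be cut into $n$ intervals on each of which $h$ oscillates by at least $\alpha$. Then $W$ has a partition $\cT$ with at most $k$ points such that the output $f$ of every $c$-copy of $(h,\cT)$ of mass at most $j\rho$ satisfies $\|f-\varphi\|\ge c$ whenever $\TV(\varphi)\le V$.
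\end{quote}

Every copy has mass at least $\kappa$, so $\mathrm H_0$ is vacuous. Steps 1 and 2 show that $\mathrm H_{j-1}$ implies $\mathrm H_j$.

Both steps use the following consequence of Lemma \ref{lem:restrict}. Let $\osc_Wh\le1$ and $c\le1$, so that $\osc\tilde h\le3$. A $c$-copy restricts to a $c$-copy on the window between any two knots. The mass falls by the mean weight of the intervals that contain the window. On the window, the output changes by a function of variation at most $9$.

\emph{Step 1: it suffices to prove $\mathrm H_j$ for $\alpha=1/2$.}
Given $(\alpha,V)$, let $(n',k',c')$ be the constants for $(1/2,(V+9)/\alpha)$. Choose $d\ge1$ with $2^{-d}\le\alpha$, and put $n=(n')^d$.

Group the $n$ intervals into $n'$ consecutive blocks of equal size. If every block has at least half the oscillation of their union, stop. Otherwise pass to a block with less than half, and repeat. After $d$ passes we would reach one of the original intervals with oscillation below $\alpha$, which is impossible. The process therefore stops at a window $W'$ with $\omega=\osc_{W'}h\in[\alpha,1]$.

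Apply the case $\alpha=1/2$ to $h/\omega$ on $W'$. Add the ends of $W$ to the resulting partition, and put $c=\alpha c'$. Restricting a $c$-copy to $W'$ and dividing by $\omega$ gives a $c'$-copy of no greater mass. Hence $\|f-\varphi\|\ge\omega c'\ge c$.

\emph{Step 2: the case $\alpha=1/2$.}
Let $(n_0,k_0,c_0)$ be the constants of $\mathrm H_{j-1}$ for $(\rho,V+9)$. Put
\[
L=\lceil(n_0+1)/\rho\rceil,\qquad n=(6L+3)(\lfloor V/\rho\rfloor+1),\qquad c=\min(c_0,\rho).
\]
Let $W_1,\dots,W_n$ be the given intervals. Separately, cut $W$ into finitely many consecutive \emph{pieces} on which the oscillation of $h$ lies in $[\rho,2\rho]$. To do this, cut each time the oscillation reaches $\rho$, and merge the remainder with the last piece. Since $4\rho<1/2$, every $W_i$ contains a whole piece.

For each $i$, mark one piece containing a maximizer of $h$ on $W_i$ and one containing a minimizer. Call a piece \emph{selected} if it is within $3L$ positions of a marked piece. A \emph{run} is a union of $n_0$ consecutive selected pieces. Let $\cT$ consist of the ends of $W$, the ends of the selected pieces, and the partitions that $\mathrm H_{j-1}$ assigns to the runs. Its size is bounded in terms of $(n,L,k_0)$.

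Suppose that some $c$-copy of mass at most $j\rho$ has $\|f-\varphi\|<c$ with $\TV(\varphi)\le V$. All the properties of $h$ used here are invariant under increasing homeomorphisms of its domain. We may therefore assume that the knots of the copy are the points of $\cT$. Then $|\tilde h-h|\le3\rho$ on the selected pieces. Let $\bar w=Ew$ and $\bar\gamma=E\gamma$.

If some run $W'$ has $\bar\gamma\{I\supset W'\}\ge\rho$, the restriction to $W'$ has mass at most $(j-1)\rho$. Then $\mathrm H_{j-1}$ gives $\|f-\varphi\|\ge c_0$, a contradiction. Hence
\begin{equation}\label{eq:short}
\bar\gamma\{I\supset W'\}<\rho\qquad\text{for every run }W'.
\end{equation}

By the choice of $n$, there is a block of $6L+3$ consecutive $W_i$ on which $\varphi$ varies by at most $\rho$. On this block, $\osc f\le3\rho$. Fix a point $z$ of the block and subtract the constant $f(z)/\bar w$ from both $h$ and $\tilde h$. This constant is an average of values of $\tilde h$. After the subtraction,
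\[
|h|\le2\ \text{ and }\ |\tilde h|\le2\ \text{ on }W,\qquad|f|\le3\rho\ \text{ on the block}.
\]
One of the two marked pieces of the middle interval of the block contains a point where $|h|\ge1/4$. Number the pieces $P_i$ so that this one is $P_0$. The pieces $P_{-3L},\dots,P_{3L}$ are selected and lie in the block.

Let $\chi$ be continuous, equal to $1$ on $P_0$, decreasing by $1/L$ across each of the next $L$ pieces on either side, and zero beyond. We bound $\cK_{\bar w,\bar\gamma}(\chi h)(s)$ for $s\in P_i$.

If $|i|\le2L$, let $O=P_{i-n_0}\cup\dots\cup P_{i+n_0}$, a union of selected pieces. On $O$ we have $|\chi-\chi(s)|\le\rho$. Thus $|\chi h-\chi(s)\tilde h|$ is at most $5\rho$ on $O$, and it is at most $4$ everywhere. An interval that straddles $s$ and leaves $O$ contains one of the two runs adjacent to $P_i$. By \eqref{eq:short}, such intervals have mean weight at most $2\rho$. Therefore
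\[
|\cK_{\bar w,\bar\gamma}(\chi h)(s)|\le|\chi(s)f(s)|+\big|E\,\cK_{w,\gamma}\{\chi h-\chi(s)\tilde h\}(s)\big|\le3\rho+5\rho+8\rho=16\rho .
\]
If $|i|>2L$, then $\chi(s)=0$. An interval that straddles $s$ and has an endpoint in $\{\chi\ne0\}$ contains the pieces at distances $L+1,\dots,2L$ from $P_0$ on that side. These include a run, so $|\cK_{\bar w,\bar\gamma}(\chi h)(s)|\le2\rho$.

Lemma \ref{lem:stab} now gives $1/4\le\|\chi h\|\le48\rho/\kappa^2=0.24$. This contradiction proves $\mathrm H_j$.

\emph{Step 3: conclusion.}
Let $(n,k,c)$ be the constants of $\mathrm H_{\lceil1/\rho\rceil}$ for $\alpha=1$ and $V=0$. At this index the mass restriction always holds. Apply the statement to the periodic extension of $h$ to $[0,n]$. Reduce the resulting partition modulo one, and include $0$ and $1$, to get a partition $\cT_0$ of $[0,1]$. A $c$-copy of $(h,\cT_0)$ that vanishes at both ends extends periodically to a copy of the extension, and its output extends periodically too. That output therefore has norm at least $c$.

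To obtain (i), cut $[0,1]$ into pieces with oscillation in $[c/4,c/2]$. Let $\cT$ consist of the ends of the pieces that meet $\cT_0$, and put $c_*=c/4$. Then (i) holds and $|\cT|\le3|\cT_0|$. Given a $c_*$-copy for $\cT$, insert knots for the points of $\cT_0\setminus\cT$ anywhere in the correct order. These points lie in intervals of $\cT$ with oscillation at most $c/2$, so the result is a $c$-copy for $\cT\cup\cT_0$. This proves (ii).
\end{proof}

The classes of sets in the next two lemmas have Borel parametrizations by finitely many real numbers. Their suprema are therefore measurable for the completed probability measure.

\begin{lemma}[Deviations over a VC class]\label{lem:vc}
Let $Y_1,\dots,Y_n$ be independent, with empirical law $P_n$ and mean law $\bar P$. Let $\mathcal E$ be a class of subsets of a set $E_0$, with VC dimension at most $d$, $d\ge1$. For $0<\lambda\le1/2$ and $y>0$, with probability at least $1-e^{-y}$,
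\[
\sup_{E\in\mathcal E}|P_nE-\bar PE|\le8\lambda\bar PE_0+\frac{Cd+y}{\lambda n}.
\]
In particular, the supremum is at most $C\sqrt{(d+y)/n}$ with the same probability.
\end{lemma}

\begin{proof}
Let $\Xi$ be $n$ times the supremum, and let $\Xi'=\sup_E|\sum_i\epsilon_iI(Y_i\in E)|$ with independent random signs $\epsilon_i$. By symmetrization, $Ee^{\lambda\Xi}\le Ee^{2\lambda\Xi'}$. Condition on the data, and let $n_0$ be the number of $Y_i$ in $E_0$. The chaining bound for VC classes gives $E_\epsilon\Xi'\le C\sqrt{dn_0}$, and the bounded differences inequality gives $E_\epsilon e^{t(\Xi'-E_\epsilon\Xi')}\le e^{t^2n_0/2}$ \citep[Sections 13.3 and 6.1]{BLM13}. Thus $E_\epsilon e^{2\lambda\Xi'}\le\exp(Cd+4\lambda^2n_0)$. Since $4\lambda^2\le1$, we have $Ee^{4\lambda^2n_0}\le\exp(8\lambda^2n\bar PE_0)$. Markov's inequality proves the first claim. For the second, take $\lambda=\sqrt{(d+y)/n}$; the claim is trivial if this exceeds $1/2$.
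\end{proof}

\begin{lemma}[Sampling error on a cube]\label{lem:noise}
Suppose Assumptions \ref{as:car} and \ref{as:pos} hold, and condition on the covariates. Let $B\subset Q$ be dyadic cubes with $n=N_B\ge1$. Define $D_B$ as in Proposition \ref{prop:curv}, with $\nu_B$ the empirical law of the covariates in $B$.
\begin{enumerate}
\item[(a)] The variable $\zeta_B=\hat D_B(S^*)$ satisfies $E\exp(n\zeta_B^2/C_0)\le2$, where $C_0=C_0(p,r)$.
\item[(b)] For $\lambda\in(0,1]$, there is a function $\zeta_B'$ of the observations in $B$, with $E\exp(n\zeta_B'^2/C)\le2$, such that all candidates satisfy
\[
D_B(S)\le\hat D_B(S)+C\,\Omega_Q(S)+\lambda\|S-S^*\|_Q+\zeta_B' .
\]
Here $C=C(p,r,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Attach independent uniform variables $\xi_i$ to the observations in $B$. Let $P_n$ and $\bar P$ refer to the pairs $(Z_i,\xi_i)$. Write $U^*=U^{S^*}$ and $\operatorname{dev}E=|P_nE-\bar PE|$.

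(a) The sets $\{U^*\le q(X)\}$, $q\in\cP$, have VC dimension at most $\dim\cP+1$. By Lemma \ref{lem:rep}, $U^*$ is uniform given $X$. So $\zeta_B\le E_\xi\sup_q\operatorname{dev}\{U^*\le q(X)\}$. Apply Lemma \ref{lem:vc} and Jensen's inequality.

(b) \emph{Approximation by few polynomials.} Put $k=\lceil\sqrt n\rceil$. Given $S$, let
\[
\iota(\theta)=\Big\lfloor k|Q|^{-1}\int_QF_x(\theta)\,dx\Big\rfloor\in\{0,\dots,k\}.
\]
This map is nondecreasing. If $\iota(\theta)=\iota(\theta')$, the function $x\mapsto F_x(\theta')-F_x(\theta)$ has constant sign, and its mean is at most $1/k$ in absolute value. By (P1), it is bounded by $C\{\Omega_Q(S)+1/k\}$. Hence there are $q_0,\dots,q_k\in\cP$ such that, for $X\in Q$,
\[
\tilde U:=(1-\xi)q_{\iota(A^-)}(X)+\xi q_{\iota(A^+)}(X)\quad\text{satisfies}\quad|\tilde U-U^S|\le\epsilon:=C_1\{\Omega_Q(S)+1/k\},
\]
where $C_1=C_1(p,r)\ge1$.

Fix $q'\in\cP$, and let the nondecreasing map $\iota$ and the polynomials $q_0,\dots,q_k$ vary freely. Then the sets $\{\tilde U\le q'(X)\}$ have VC dimension at most $Ck$. To see this, take $n'\ge d:=(k+1)\dim\cP+1$ points. There are at most $\binom{2n'+k}{k}$ monotone labelings of their endpoints. For each labeling, the inequality is affine in the coefficients of the $q_i$, so Sauer's lemma allows at most $(en'/d)^d$ subsets. The product is less than $2^{n'}$ once $n'\ge Ck$.

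\emph{The error variable.} Let $q'$ range over a minimal $1/k$-net of $\{q\in\cP:\|q\|_Q\le2+4C_1\}$. Let $b$ range over the multiples of $1/k$ in $[0,2+2C_1]$. There are at most $(Ck)^{\dim\cP+1}$ pairs $(q',b)$. Put
\[
\zeta=\sup_{q\in\cP}\operatorname{dev}\{U^*<q\}+\max_{q',b}\Big(\sup_{\tilde U}\operatorname{dev}\{\tilde U\le q',\ |U^*-q'|\le b\}-\lambda b\Big)_+ .
\]
The set $\{|U^*-q'|\le b\}$ has probability at most $2b$. Apply Lemma \ref{lem:vc} with $\lambda/16$, and take a union bound over $(q',b)$. For $y\ge1$, with probability at least $1-e^{-y}$,
\[
\zeta\le C\sqrt{y/n}+C(k+y)/(\lambda n).
\]
Since also $\zeta\le2$, we have $\zeta\le C\sqrt{y/n}$ with that probability, where $C$ now depends on $\lambda$. By Jensen's inequality, $\zeta_B'=E_\xi\zeta+6C_1/k$ has the required exponential moment.

\emph{The inequality.} Let $\|q\|_Q\le2$. Choose $q'$ in the net with $q+\epsilon\le q'\le q+3\epsilon$. Let $b$ be the least multiple of $1/k$ that is at least $\|S-S^*\|_Q+\epsilon$. Then $|\tilde U-U^*|\le b$. So $\{\tilde U\le q'\}$ is the disjoint union of $\{U^*<q'-b\}$ and $\{\tilde U\le q',\,|U^*-q'|\le b\}$. It follows that
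\[
\bar P(U^S\le q)\le\bar P(\tilde U\le q')\le P_n(\tilde U\le q')+\lambda b+\zeta\le P_n(U^S\le q+4\epsilon)+\lambda b+\zeta .
\]
Integrate over the $\xi_i$ and subtract $\int[q]\,d\nu_B$. This gives
\[
\int R_S(q(x),x)\,\nu_B(dx)\le\hat D_B(S)+6\epsilon+\lambda\|S-S^*\|_Q+E_\xi\zeta .
\]
The lower bound is symmetric, using $q-3\epsilon\le q'\le q-\epsilon$.
\end{proof}

\begin{lemma}[Approximation by a generator]\label{lem:approx}
Under Assumption \ref{as:smooth}, for each $\epsilon\in(0,1/2]$ there is a ReLU network $G$ with values in $[0,\tau]$ such that $\|S_G-S^*\|_\infty\le C(\epsilon+1/K)$. It has depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-1-2p/\beta}\log(1/\epsilon))$ nonzero weights.
\end{lemma}

\begin{proof}
Choose $j$ with $2^{-j\beta}\asymp\epsilon$. Using quantiles of the measure $\int F^*(\cdot|x)\,dx$, choose $0=t_0<\dots<t_n=\tau$, with $n\le C2^{jp}/\epsilon$, so that each open interval $(t_i,t_{i+1})$ has mass at most $\epsilon2^{-jp}$ under that measure. The function $x\mapsto F^*((t_i,t_{i+1})|x)$ is nonnegative. On each cube of $\cB_j$, it has mean at most $\epsilon$ and is within $C\epsilon$ of $\cP$. By (P1), it is at most $C\epsilon$ everywhere.

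By Theorem 5 of \citet{SH20}, a function in a H\"older ball of order $\beta$ on the unit cube is uniformly within $\epsilon$ of a ReLU network with depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-p/\beta}\log(1/\epsilon))$ nonzero weights. Let $\phi_i$ be such a network for $F^*(t_i|\cdot)$, and put
\[
G(u,x)=\sum_{i=0}^{n-1}(t_{i+1}-t_i)\,\Big[\frac{u-\phi_i(x)}{\epsilon}\Big].
\]
The clipping $[\cdot]$ is a difference of two ReLU units, so $G$ has the stated size. If $u\le F^*(t_i|x)-\epsilon$, the terms with index at least $i$ vanish, so $G(u,x)\le t_i$. If $u\ge F^*(t_i|x)+2\epsilon$, the clipped factors with index at most $i$ equal one, so $G(u,x)\ge t_{i+1}$. For $t\in[t_i,t_{i+1})$, it follows that $S_G(t|x)$ is within $2\epsilon+1/K$ of $S^*(t_i|x)$, which is within $C\epsilon$ of $S^*(t|x)$. At $t=\tau$ both survival functions vanish.
\end{proof}

\end{document}
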